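# The Degree of an Ontology and the Cost of Evaluating Workers without Gold Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, for every ontology, how quickly a worker's error rate can be learned from that worker's approval ballots alone. The worker behaves arbitrarily on the alternatives that fit the object, and approves each of the others independently at an unknown rate. The minimax error after $n$ questions is of order $n^{-1/(2r)}$, where $r$ is the Nullstellensatz degree needed to prove that no two concepts of the ontology cover all the alternatives. Finite degrees are always odd, every odd value occurs, and the degree is infinite exactly when the error rate is not identifiable. The same number gives the sample threshold for weighted voting, even when most workers are worse than random.

## 1 Introduction

Crowdsourcing platforms supply labels cheaply, but the requester must decide whom to trust. The usual evidence comes from gold questions or from agreement between workers. Agreement methods [DS79, JNK15, BC17] can estimate accuracies at the rate $n^{-1/2}$. They need several conditionally independent workers on the same questions, together with an assumption such as the crowd being better than chance.

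Strimel and Stelmakh [SS17] proposed a third kind of evidence. In approval voting [SZP15] a worker may select several alternatives, so a single ballot can contradict a known ontology. They proved that the frequency of contradictory pairs, the *unlabeled error rate*, separates two idealized kinds of worker, and they used it as a heuristic voting weight. They asked for a theory covering more general ontologies, other worker behaviors, and weighted voting. Earlier, [BBM13] related unlabeled and labeled error in multi-view learning, and [PPMH17] gave a practical method for estimating accuracy from logical constraints. The basic question is how much an ontology can reveal about a worker's true error. To our knowledge, no optimal rate was known.

Two observations guide our answer. First, counting contradictory pairs is not enough. Take three equally likely, mutually exclusive labels. One worker always approves the right label, and approves each wrong label independently with probability $1/4$. Another never approves the right label, and approves each wrong label independently with probability $3/4$. Both approve each label with probability $1/2$ and each pair with probability $3/16$. Only the triple tells them apart.

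Second, the order of the statistics that are needed is a quantity from proof complexity. We show that a Nullstellensatz refutation [BIK+96] of a coloring problem attached to the ontology gives an error bound for an estimator. Its dual object, a design [Bus98], gives two workers who are hard to tell apart. The two bounds match for every ontology.

Slow rates governed by algebra are known for finite mixtures [HN15, HK18] and for estimation under group actions [BBK+23], and we borrow the moment-matching strategy of that literature. Our ballots are mixtures of biased versions of the bit-fixing sources of [CGH+85]. The model differs from the coordinate-level corruption of [LPRT21], where the adversary sees the clean data and the error need not vanish.

## 2 Problem Formulation

### 2.1 Setting

There are $n$ questions with a common set $V$ of $d$ alternatives. An *ontology* is a nonempty family $\mathcal F$ of subsets of $V$, called *concepts*. Each question has a hidden concept $F$, the set of alternatives that fit its object. It is drawn from a prior $\pi$ that is positive on $\mathcal F$.

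For a similarity graph $G=(V,E)$ as in [SS17], the concept consists of the true label and its neighbors. In their language task, the concepts are the three language groups. In a multi-label task, the concepts are the permitted label sets.

A *worker* is given by a *slip rate* $q\in[0,1]$ and an arbitrary distribution $R_F$ on $\{0,1\}^F$ for each concept. Given $F$, the worker fills in $F$ according to $R_F$. Independently of this and of one another, the alternatives outside $F$ are approved with probability $q$. Questions are independent. We write $x_j^u=1$ if alternative $u$ is approved on question $j$, and we observe only these ballots.

Thus $q$ is the true probability of approving an alternative that does not fit. A $q$-spammer of [SS17] tosses the same coin inside $F$ as outside. A worker with $q\le p/d$ makes $\ell$ slips with probability at most $p^\ell$, as their $p$-hammers do. The model also contains workers who are systematically wrong.

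A set is *compatible* if it lies inside some concept, and is a *violation* otherwise. We write $\mathcal K$ for the family of compatible sets and $\mathcal Z$ for the family of violations. Unless we say otherwise, constants may depend on $\mathcal F$ and $\pi$.

### 2.2 Proposed Idea

Call a real multilinear polynomial $f$ in the variables $(y_u)_{u\in V}$ *separating* if
$$f(\mathbf 1_S)=0\quad\text{and}\quad f(\mathbf 1_{V\setminus S})=1\qquad\text{for all }S\in\mathcal K .$$
The **degree of the ontology**, denoted $r$, is the least degree of a separating polynomial. If there is none, then $r=\infty$.

Write $y^z=\prod_{u\in z}y_u$ and $(1-y)^z=\prod_{u\in z}(1-y_u)$. When $r$ is finite, Lemma A.1 gives a polynomial identity
$$\sum_{z\in\mathcal Z,\ |z|\le r}a_z\big(y^z+(1-y)^z\big)=1. \tag{1}$$
This is a Nullstellensatz proof, of least degree, that every two-coloring of $V$ has a monochromatic violation. We fix one such identity and put $A=\sum_z|a_z|$.

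In place of the unlabeled error rate we use the *centered violation counts*
$$M_z(t)=\frac1n\sum_{j=1}^n\prod_{u\in z}(x_j^u-t).$$
Whatever the hidden concept is, a violation $z$ contains an alternative outside it. Hence $M_z(q)$ has mean zero. Identity (1) shows that these counts cannot all be small at two distant values of $t$.

## 3 Between Hammers and Spammers

The following algorithm takes any size bound $L\ge r$. It needs neither the prior nor the coefficients in (1).

> **SLIP RATE ESTIMATION ALGORITHM**
>
> - For $t\in[0,1]$, let $U(t)$ be the maximum of $|M_z(t)|$ over the $N\le d^L$ violations of size at most $L$.
> - Output the smallest minimizer $\hat q$ of $U$.

To allow for an imperfect model, let the ballots be i.i.d. from any law within total variation distance $\epsilon$ of the ballot law of a worker with slip rate $q$. Let $\mathrm{Risk}(n,\epsilon)$ be the least worst-case value of $\mathbf E|\tilde q-q|$ over all estimators $\tilde q$, including those that know $\pi$.

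**Theorem 3.1.** *If $r$ is finite, then for all $n\ge1$ and $\epsilon\in[0,1]$,*
$$\mathrm{Risk}(n,\epsilon)=\Theta\Big(\big(n^{-1/2}+\epsilon\big)^{1/r}\Big).$$
*The Slip Rate Estimation Algorithm attains this rate. With probability at least $1-\eta$, it satisfies*
$$|\hat q-q|^r\le 2A\Big(2\epsilon+\sqrt{2\ln(2N/\eta)/n}\Big).$$
*For every ontology there are two workers with different slip rates whose ballots have the same marginal law on every set of fewer than $r$ alternatives. In particular, the slip rate is not identifiable when $r=\infty$.*

From here on we take $\epsilon=0$. Define a worker's *labeled error* as $\mathbf E|x\triangle F|/d$, where the ballot $x$ is viewed as a set. For multi-label tasks this is the usual Hamming error.

**Corollary 3.1.1.** *Suppose that $r\ge3$, and that the mean concept size is known and less than $d$. Then the minimax risk for estimating the labeled error is $\Theta(n^{-1/(2r)})$ if $r$ is finite. If $r=\infty$, the labeled error is not identifiable.*

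Agreement between workers cannot improve the exponent if the questions are allowed to correlate their answers inside the concept.

**Corollary 3.1.2.** *Let $r$ be finite, and let a fixed number $k$ of workers answer the same $n$ questions. Suppose their answers inside $F$ have an arbitrary joint law, while all slips remain independent. The minimax risk for the first worker's slip rate is still $\Theta(n^{-1/(2r)})$.*

All proofs are in Appendix A.

## 4 Ontologies

### 4.1 Values of the Degree

Let $w$ be the smallest size of a violation, when there is one.

**Proposition 4.1.**

1. *The degree is finite if and only if no two concepts, possibly equal, cover $V$. For a graph, this says that the domination number is at least three. A finite degree is odd.*
2. *We have $r=1$ if and only if some alternative lies in no concept. Hence $r\ge3$ for every graph.*
3. *A graph with three vertices at pairwise distance at least three has $r=3$.*
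4. *We have $r\ge2w-1$. If the concepts are all the $s$-element sets and $d\ge 2s+1$, then $r=2s+1$.*
5. *For every odd $d\ge3$, some graph on $d$ vertices has $r=d$.*
6. *Every unsatisfiable 3-CNF formula with $m$ variables and $m'$ clauses yields an ontology on $2m+1$ alternatives, defined by $m+m'$ forbidden sets of size at most four. Its degree is finite and is at least the real Nullstellensatz degree of the formula.*

For the three language groups of [SS17], the optimal error is therefore of order $n^{-1/6}$. With only two groups, consistent estimation would be impossible. With one decoy alternative, the rate would be $n^{-1/2}$. Since $r\ge3$ for every graph, the frequencies of single approvals and of pairs never suffice.

Part 6 turns lower bounds on proofs into lower bounds on samples. For a sufficiently large constant $C$, a random 3-CNF formula with $Cm$ clauses is with high probability unsatisfiable and has Nullstellensatz degree $\Omega(m)$ over the reals [BI10]. So $O(d)$ short exclusion rules can give $r=\Omega(d)$ with $r$ finite.

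### 4.2 Large Sparse Graphs

For graphs of bounded degree we also obtain the dependence on $d$.

**Theorem 4.2.** *Let $G$ have maximum degree $\Delta$ and $d\ge3(\Delta^2+1)$ vertices, and let the true label be uniform. Then, with constants depending only on $\Delta$,*
$$\mathrm{Risk}(n,0)=\Theta\left(\frac1{\sqrt{nd}}+\min\Big\{\frac1d,\ \frac1{d^{1/2}n^{1/6}}\Big\}\right).$$

The risk stays at order $1/d$ from $n=d$ to $n=d^3$. Beyond that point the third-order counts lower it further.

## 5 Results and Analysis

### 5.1 Evaluating Individual Workers

The worst case in Theorem 3.1 occurs close to the spammers. Other workers can be easier to evaluate, and the algorithm adapts to them.

Call a worker *interior* if $0<q<1$ and every $R_F$ has full support. Let $\mu_T=\mathbf E\prod_{u\in T}(x^u-q)$ and $\mu=(\mu_T)_{T\in\mathcal K}$. Define the $\mathcal Z\times\mathcal K$ matrix
$$B(h)_{z,T}=\begin{cases}(-h)^{|z|-|T|}&\text{if }T\subset z,\\0&\text{otherwise.}\end{cases}$$
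The worker's *local degree* $\rho$ is the largest order of vanishing of $B(h)g(h)$ at $h=0$, over analytic curves $g$ with $g(0)=\mu$.

**Theorem 5.1.** *Let $r$ be finite and fix an interior worker. Then $1\le\rho\le r$. On every sufficiently small neighborhood of the parameters $(q,(R_F)_F)$, the minimax risk is $\Theta(n^{-1/(2\rho)})$, with constants depending on the neighborhood. The algorithm with $L=d$ attains this rate.*

*Spammers have $\rho=r$. A worker has $\rho=1$ if and only if $\sum_{u\in z}\mu_{z\setminus\{u\}}\ne0$ for some violation $z$.*

### 5.2 Weighting Workers

Suppose each of $k$ workers has a history of $n$ ballots. They all vote on a new question, independently given its concept $F$, and we want to recover $F$.

Put $b_u(F)=\Pr[x^u=1\mid F]-q$. A worker has *margin* $\delta$ if, for each $u$, the numbers $b_u(F)$ with $F\ni u$ are either all at least $\delta$ or all at most $-\delta$. The sign is unknown and may vary with the worker and the alternative. Every worker may be misleading.

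> **ONTOLOGY-WEIGHTED VOTE**
>
> - From worker $i$'s history, compute $\hat q_i$ and the approval frequency $\hat m_{iu}$ of each alternative $u$.
> - Set $\sigma_{iu}=1$ if $\hat m_{iu}\ge\hat q_i$, and $\sigma_{iu}=-1$ otherwise.
> - Given the new ballots $x_i$, output $\hat F=\{u:\sum_i\sigma_{iu}(x_i^u-\hat q_i)>k\delta/2\}$.

**Theorem 5.2.** *Let $3\le r<\infty$. If all workers have margin $\delta$, then, whether or not their histories share questions,*
$$\Pr[\hat F\ne F]\le d\,e^{-k\delta^2/8}+\frac{C}{n\delta^{2r}}.$$
*Conversely, suppose the histories share no questions and $\delta$ is sufficiently small. For every rule that uses all the histories and new ballots, there are workers of margin $\delta$ on which its success probability is at most*
$$\max_F\pi(F)+C\sqrt{k\delta^2\big(n\delta^{2r}+\delta^2\big)}.$$

The proof also shows that order $\delta^{-2}$ workers are needed even if their distributions are known. Take $k=\lceil K\delta^{-2}\rceil$ for a large constant $K$, and let $\delta\to0$. If $n\delta^{2r}\to\infty$, the vote errs with probability at most $de^{-K/8}+o(1)$. If $n\delta^{2r}\to0$ and the histories are disjoint, no rule asymptotically beats guessing from the prior.

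### 5.3 Cooperative Workers

Finally, we measure the value of knowing that workers never steer away from the truth. A worker is *cooperative* if each ballot is the union of a deliberately chosen random subset of $F$ and an independent random set that contains each alternative independently with probability $q$.

**Theorem 5.3.** *If a violation exists, the minimax risk over cooperative workers is $\Theta(n^{-1/(2w)})$.*

Since $r\ge2w-1$, this knowledge improves the exponent whenever there is no decoy. For the language task it changes $n^{-1/6}$ to $n^{-1/4}$. For the graphs constructed for Proposition 4.1(5) it changes $n^{-1/(2d)}$ to $n^{-1/4}$.

## 6 Discussion

One integer determines whether a worker can be evaluated from an ontology, how many questions this takes, how much misspecification costs, and when weighted voting becomes possible.

The main modeling assumption is that slips are independent and share a rate. If the alternatives fall into known types with separate rates, the rate of type $S$ is governed by the ontology $\{F\cap S:F\in\mathcal F\}$. To see this, ignore the other alternatives in the upper bound and make them fair coins in the lower bound. A type consisting of one non-decoy alternative has infinite degree, so uniform guarantees need some sharing of rates.

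Our vote recovers the concept. It cannot separate labels that have the same concept, because behavior inside a concept is unrestricted. Dependent slips, and the dependence on $d$ for dense graphs, remain open.

## A Proofs

For $T\in\mathcal K$, put $\pi_T=\Pr[T\subseteq F]>0$.

We use Le Cam's two-point bound [Tsy09, Chapter 2]. If two ballot laws $P,P'$ have parameter values $h$ apart, every estimator has risk at least $\frac h2\big(1-\mathrm{TV}(P^n,P'^n)\big)$ under one of them. By Pinsker's inequality and $\mathrm{KL}\le\chi^2$, this is at least $h/4$ when $n\chi^2(P\|P')\le1/2$.

**Lemma A.1.** *If $r$ is finite, then $r$ is odd and (1) holds for some coefficients. Moreover, $r$ is the Nullstellensatz degree of the system*
$$y^z=0,\quad(1-y)^z=0\quad(z\in\mathcal Z),\qquad y_u^2-y_u=0\quad(u\in V).$$
*That is, $r$ is the least $D$ such that $1$ is a sum of multiples of these polynomials, each multiple having degree at most $D$.*

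*Proof.* For $f=\sum_Ta_Ty^T$ we have $f(\mathbf 1_S)=\sum_{T\subseteq S}a_T$. Since $\mathcal K$ is closed under subsets, induction shows that a separating polynomial has $a_T=0$ for all $T\in\mathcal K$.

Let $f$ be separating of degree $r$. Then $r\ge1$, since $f(\mathbf 0)\ne f(\mathbf 1)$. The polynomial $\bar f(y)=\frac12\big(f(y)+1-f(1-y)\big)$ is also separating. If $r$ were even, its terms of degree $r$ would cancel, contradicting minimality. The identity $\bar f(y)+\bar f(1-y)=1$ is (1), which is a refutation of degree $r$.

Conversely, take a refutation of degree $D$, sum its multiples of the $y^z$, and multilinearize. For $S\in\mathcal K$, the result is $0$ at $\mathbf 1_S$. It is $1$ at $\mathbf 1_{V\setminus S}$, where all the other terms vanish. Hence $D\ge r$. □

**Lemma A.2.** *There is a signed measure $\nu$ of total mass one on $K_0=\{\mathbf 1_S:S\in\mathcal K\}$ such that $\nu[p(y)]=\nu[p(1-y)]$ for every multilinear $p$ of degree less than $r$.*

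*Proof.* Let a star denote reflection under $y\mapsto1-y$, and let $K_1=K_0^*$. Every function on the cube is a multilinear polynomial, so $r=\infty$ exactly when $K_0$ meets $K_1$. In that case, take the uniform measure on an antipodal pair in $K_0$.

Otherwise, the indicator of $K_1$, as a function on $K_0\cup K_1$, is not the restriction of a polynomial of degree less than $r$. By linear duality, some signed measure on $K_0\cup K_1$ annihilates all such polynomials and gives $K_1$ mass one. Write it as $\nu_1-\nu_0$, with $\nu_b$ supported on $K_b$. It annihilates constants, so $\nu_0$ also has mass one.

The measures $\nu_0,\nu_1$ agree in degrees below $r$, and so do $\nu_0^*,\nu_1^*$. Hence $\nu=(\nu_0+\nu_1^*)/2$ agrees with $\nu^*$ in these degrees. □

**Moment coordinates.** Define
$$\Phi_{q,T}(x)=\prod_{u\in T}(2x^u-1)\prod_{u\notin T}q^{x^u}(1-q)^{1-x^u}.$$
Summing one coordinate at a time gives $\sum_x\Phi_{q,T}(x)\prod_{u\in S}(x^u-q)=\mathbb 1\{S=T\}$. Thus every signed measure on the cube equals $\sum_T\mu_T\Phi_{q,T}$, where the $\mu_T$ are its moments about $q$.

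It follows that a probability law is a valid conditional law given $F$, at slip rate $q$, exactly when $\mu_T=0$ for all $T\not\subseteq F$.

**Lemma A.3.** *For all sufficiently small real $\theta$, there is a worker with slip rate $\frac12-\theta$, conditional laws $P_{\theta,F}$, and ballot law $P_\theta$, such that:*

1. *$P_{\theta,F}(x)$ is a polynomial in $\theta$, equals $2^{-d}$ at $\theta=0$, and is at least $2^{-d-1}$.*
2. *$P_\theta$ and $P_{-\theta}$ have equal marginals on all sets of size less than $r$. If $r$ is finite, then $\max_x|P_\theta(x)-P_{-\theta}(x)|=O(|\theta|^r)$.*
3. *If $r\ge3$, then $b_u(F)=\theta/\pi_{\{u\}}$ for all $u\in F$.*

*Proof.* Put $\nu_T=\nu[y^T]$. Then $\nu_\emptyset=1$, and $\nu_T=0$ for $T\in\mathcal Z$. Define
$$P_{\theta,F}=\sum_{T\subseteq F}\frac{\nu_T}{\pi_T}(2\theta)^{|T|}\,\Phi_{1/2-\theta,\,T}.$$
This has mass one and is uniform at $\theta=0$. For small $\theta$ it is therefore a valid conditional law, and part 1 holds.

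Averaging over $F$ shows that the moments of $P_\theta$ about $\frac12-\theta$ are $\nu_T(2\theta)^{|T|}$. Consequently,
$$\mathbf E\prod_{u\in S}\big(x^u-\tfrac12\big)=\sum_{T\subseteq S}(-\theta)^{|S|-|T|}(2\theta)^{|T|}\nu_T=\theta^{|S|}\,\nu\Big[\prod_{u\in S}(2y_u-1)\Big].$$
If $|S|$ is even, this is even in $\theta$. If $|S|$ is odd and less than $r$, it vanishes by Lemma A.2, because reflection negates the product. All remaining moments are $O(|\theta|^r)$. Fourier inversion gives part 2.

For part 3, $\nu[2y_u-1]=0$ gives $\nu_{\{u\}}=1/2$. The quantity $b_u(F)$ is the coefficient of $\Phi_{1/2-\theta,\{u\}}$ in $P_{\theta,F}$. □

**Proof of Theorem 3.1.** Let $h=t'-t\ne0$. Substitute $y_u=(x^u-t)/h$ in (1) and multiply by $h^r$. For every ballot $x$,
$$h^r=\sum_za_zh^{r-|z|}\Big(\prod_{u\in z}(x^u-t)+(-1)^{|z|}\prod_{u\in z}(x^u-t')\Big). \tag{2}$$
Averaging over the ballots gives $|t-t'|^r\le A\big(U(t)+U(t')\big)$ for $t,t'\in[0,1]$. Since $U(\hat q)\le U(q)$,
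$$|\hat q-q|^r\le2A\,U(q). \tag{3}$$

Each summand of $M_z(q)$ lies in $[-1,1]$. Its mean is zero in the exact model, and so is at most $2\epsilon$ in absolute value in general. Hoeffding's inequality and a union bound give the stated tail bound. Also $\mathbf EU(q)\le2\epsilon+Nn^{-1/2}$, so (3) and Jensen's inequality give the upper bound on the risk.

For the lower bound, use $P_\theta$ and $P_{-\theta}$, whose slip rates differ by $2\theta$. Lemma A.3 gives
$$\chi^2(P_\theta\|P_{-\theta})\le C\theta^{2r},\qquad \mathrm{TV}(P_\theta,P_{-\theta})\le C\theta^r .$$
Taking $\theta=cn^{-1/(2r)}$ in Le Cam's bound gives risk $\Omega(n^{-1/(2r)})$. Taking $\theta=c\epsilon^{1/r}$ makes the single data law $P_\theta$ admissible for both slip rates, which forces risk at least $\theta$. The larger of the two bounds has the required order.

The last assertion of the theorem is part 2 of Lemma A.3. □

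**Proof of Corollary 3.1.1.** Let $s=\mathbf E|F|$. Since $|x\triangle F|=|F|-|x|+2|x\setminus F|$,
$$\mathbf E|x\triangle F|=s-\mathbf E|x|+2(d-s)q.$$
Plugging in $\hat q$ and the average ballot size gives the upper bound. As $r\ge3$, the laws $P_{\pm\theta}$ have the same $\mathbf E|x|$. Their labeled errors therefore differ by $4\theta(d-s)/d$, and the preceding lower bound applies. If $r=\infty$, the two laws coincide. □

**Proof of Corollary 3.1.2.** For the upper bound, ignore the other workers. For the lower bound, a crowd with a common slip rate is a single worker for the ontology $\{F\times[k]:F\in\mathcal F\}$. This ontology has degree $r$. In one direction, apply a separating polynomial to the first copy of $V$. In the other, identify the $k$ copies of each variable and multilinearize. Now apply Theorem 3.1. □

**Proof of Proposition 4.1.**

(1) The sets $K_0$ and $K_1$ meet exactly when some set and its complement are both compatible, that is, when two concepts cover $V$. Oddness is in Lemma A.1.

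(2) A separating polynomial of degree one is a nonzero combination of variables $y_u$ with $\{u\}\in\mathcal Z$. Conversely, each such $y_u$ is separating.

(3) Every concept contains at most one of the three vertices. Their majority polynomial $y_1y_2+y_1y_3+y_2y_3-2y_1y_2y_3$ is therefore separating.

(4) Assume $r$ is finite. Following [MP69], average a separating polynomial of degree $r$ over the points of Hamming weight $j$. This gives a polynomial $p(j)$ of degree at most $r$. It is $0$ at $0,\dots,w-1$ and $1$ at $d-w+1,\dots,d$. By Rolle's theorem, the nonzero polynomial $p'$ has at least $2(w-1)$ roots, so $r\ge2w-1$. For the $s$-element sets we have $w=s+1$, and the majority of any $2s+1$ variables is separating.

(5) Take an isolated vertex $0$, together with a complete graph on $[d-1]$ from which a perfect matching is removed. The concepts are $\{0\}$ and the sets $[d-1]\setminus\{i\}$. Here $K_0$ and $K_1$ partition the cube, so the only separating polynomial is
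$$y_0\Big(1-\prod_{i\ge1}(1-y_i)\Big)+(1-y_0)\prod_{i\ge1}y_i .$$
Since $d-1$ is even, its coefficient of $y^V$ is $-2$.

(6) The alternatives are the $2m$ literals and a symbol $*$. Forbid each pair of opposite literals, and forbid $\Gamma\cup\{*\}$ for each clause $\Gamma$. The concepts are the sets that contain no forbidden set.

Suppose $F\cup F'=V$ with $*\in F$. Each of the two concepts contains exactly one literal of each pair, and every clause meets $F'$. The literals in $F'$ would then satisfy the formula. Hence $r$ is finite.

In (1), set $y_*=0$ and replace each literal variable by $X_i$ or $1-X_i$. If $z$ contains opposite literals, both of its terms become multiples of $X_i^2-X_i$. Otherwise $z\supseteq\Gamma\cup\{*\}$ for some clause. Then $y^z$ becomes zero, and $(1-y)^z$ becomes a multiple of the clause polynomial $\prod_{\ell\in\Gamma}(1-\ell)$. This refutes the formula in degree at most $r$. □

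**Proof of Theorem 4.2.** Greedily choose $m\ge d/(\Delta^2+1)\ge 3$ vertices at pairwise distance at least three. Each concept contains at most one of them. Their overall approval frequency has bias at most $1/m$ and variance at most $1/(nm)$, which gives risk $O\big(1/d+(nd)^{-1/2}\big)$.

For a second estimator, let $\bar M_j$ be the average of $M_z$ over the $j$-element subsets of these vertices, for $j=2,3$. Given $F$ and the answers inside it, the products $\prod_{u\in z}(x^u-q)$ of a fixed size $j$ have mean zero and are orthogonal. Hence $\mathbf E\bar M_j(q)^2\le1/\big(n\binom mj\big)$. Averaging (2) for the majority polynomial over all triples gives
$$h^3=3h\big(\bar M_2(t)+\bar M_2(t')\big)-2\big(\bar M_3(t)-\bar M_3(t')\big).$$
Let $\tilde q$ minimize $\bar U=\max\{m|\bar M_2|,\,m^{3/2}|\bar M_3|\}$, and put $v=\sqrt m\,|\tilde q-q|$. Then $v^3\le(6v+4)\bar U(q)$, so
$$v\le(10\bar U(q))^{1/3}+(10\bar U(q))^{1/2}.$$
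Since $\mathbf E\bar U(q)=O(n^{-1/2})$, the risk is $O(d^{-1/2}n^{-1/6})$. Using the better of the two estimators proves the upper bound.

For the lower bound, two spammers with rates $\frac12\pm c(nd)^{-1/2}$ give the first term. Now let $|\theta|\le1/(4d)$. Consider the worker who independently approves the true label with probability $\frac12-\theta+d\theta$ and every other label with probability $\frac12-\theta$. Its ballot law has density at least $1/4$ with respect to the uniform law, and
$$\mathbf E\prod_{u\in S}(2x^u-1)=(1-|S|)(-2\theta)^{|S|}.$$
These moments are even in $\theta$ for $|S|\le2$. By Parseval's identity, the $\chi^2$ divergence between the laws for $\theta$ and $-\theta$ is at most
$$16\sum_{j\ge3}\binom dj(j-1)^2(4\theta^2)^j\le C(d\theta^2)^3,$$
with $C$ absolute. Take $\theta=c\min\{1/d,\,d^{-1/2}n^{-1/6}\}$ in Le Cam's bound. □

**Proof of Theorem 5.1.** A worker with slip rate $q$ and moment vector $g$ has $\mathbf EM_z(q+h)=(B(h)g)_z$. More generally, take $t=q$ in (2) and integrate against $\sum_{T\in\mathcal K}g_T\Phi_{q,T}$. This shows that
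$$A\|B(h)g\|_\infty\ge|g_\emptyset|\,|h|^r\qquad\text{for all }g\in\mathbb R^{\mathcal K}\text{ and }|h|\le1. \tag{4}$$
Thus $\rho\le r$. Since $B(0)=0$, we have $\rho\ge1$, with equality exactly when $B'(0)\mu\ne0$. This is the stated condition.

For a spammer, use the curve $g_T=\nu_Th^{|T|}$. It gives $(Bg)_z=(-h)^{|z|}\nu[(1-y)^z]$, which vanishes for $|z|<r$ by Lemma A.2. Hence $\rho=r$.

Write the Smith normal form over $\mathbb R[h]$ as $B=JDQ$. Here $J$ and $Q$ have polynomial inverses and $D$ is rectangular diagonal. Let $e_i$ be the order at zero of column $i$ of $D$, with $e_i=\infty$ for a zero column. For small $h$, uniformly in $g$,
$$\|B(h)g\|_\infty\asymp\max_i|h|^{e_i}\,|(Q(h)g)_i| .$$
Therefore $\rho=\min\{e_i:(Q(0)\mu)_i\ne0\}$, and this order is attained by $g(h)=Q(h)^{-1}Q(0)\mu$. The same display gives $\|B(h)g\|_\infty\ge c|h|^\rho$ for $g$ near $\mu$ and small $h$. By (4), this extends to all $|h|\le1$ after decreasing $c$.

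*Upper bound.* Let $\Xi=\sup_{z\in\mathcal Z,\,t\in[0,1]}|M_z(t)-\mathbf EM_z(t)|$. The coefficients of each polynomial $M_z$ are averages of bounded i.i.d. variables, so $\mathbf E\Xi=O(n^{-1/2})$. For every nearby worker, with slip rate $q'$,
$$c|\hat q-q'|^\rho\le U(\hat q)+\Xi\le U(q')+\Xi\le2\Xi .$$
Jensen's inequality gives the upper bound.

*Lower bound.* Let $\mu_{T\mid F}$ be the conditional moments of the fixed worker. For $(q',g)$ near $(q,\mu)$ with $g_\emptyset=1$, the laws
$$\sum_{T\subseteq F}\Big(\mu_{T\mid F}+\frac{g_T-\mu_T}{\pi_T}\Big)\Phi_{q',T}$$
are positive, because the fixed worker is interior. They define a nearby worker with slip rate $q'$ and moments $g$.

Divide the optimal curve $g(h)$ by $g_\emptyset(h)$, and put $\tilde g_T(h)=\sum_{S\subseteq T}(-h)^{|T|-|S|}g_S(h)$ for $T\in\mathcal K$. Consider the workers for $(q,g(h))$ and $(q+h,\tilde g(h))$. Their moments about $q+h$ agree on $\mathcal K$, and differ on $\mathcal Z$ by $B(h)g(h)=O(h^\rho)$. Their ballot probabilities are bounded below, so their $\chi^2$ divergence is $O(h^{2\rho})$. Take $h=cn^{-1/(2\rho)}$. □

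**Proof of Theorem 5.2.** Let $m_{iu}=\mathbf E\hat m_{iu}$ and $\pi_{\min}=\min_F\pi(F)$. Put
$$\xi_i=|\hat q_i-q_i|+\max_u|\hat m_{iu}-m_{iu}|,\qquad\bar\xi=\frac1k\sum_i\xi_i .$$
By (3) and $\mathbf EU(q)^2\le N/n$, we have $\mathbf E\xi_i^{2r}\le C/n$. Convexity gives the same bound for $\bar\xi$, with no need for independence between histories. By Markov's inequality, $\bar\xi\le\pi_{\min}\delta/12$ except with probability at most $C/(n\delta^{2r})$.

Condition on such histories and on the new concept $F$, and first let $u\in F$. All terms of
$$m_{iu}-q_i=\sum_{F'\ni u}\pi(F')\,b_{iu}(F')$$
have the same sign. If $\sigma_{iu}$ is not that sign, then $\pi_{\min}|b_{iu}(F)|\le|m_{iu}-q_i|\le\xi_i$. In either case, $\sigma_{iu}b_{iu}(F)\ge\delta-2\xi_i/\pi_{\min}$.

Thus the conditional mean of $\sigma_{iu}(x_i^u-\hat q_i)$ is at least $\delta-3\xi_i/\pi_{\min}$ for $u\in F$, and at most $\xi_i$ for $u\notin F$. Averaged over $i$, these means are at least $3\delta/4$ and at most $\delta/4$, respectively. The terms are conditionally independent, and each has a range of length one. Hoeffding's inequality and a union bound over $u$ prove the first claim.

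For the converse, draw independent uniform signs $s_i$, and give worker $i$ the laws $P_{s_i\delta,F}$. By part 3 of Lemma A.3, these workers have margin $\delta$. Let $\bar s_i$ be the conditional mean of $s_i$ given history $i$. By subadditivity of the squared Hellinger distance,
$$\mathbf E\bar s_i^2=\frac12\sum\frac{(P_\delta^n-P_{-\delta}^n)^2}{P_\delta^n+P_{-\delta}^n}\le\sum\Big(\sqrt{P_\delta^n}-\sqrt{P_{-\delta}^n}\Big)^2\le Cn\delta^{2r}.$$
Given $F$ and all the histories, the new ballots are independent. By part 1 of Lemma A.3, their laws are
$$\frac{1+\bar s_i}2P_{\delta,F}+\frac{1-\bar s_i}2P_{-\delta,F}=2^{-d}+O\big(|\bar s_i|\delta+\delta^2\big).$$

Compare this experiment with the one in which the new ballots are replaced by independent uniform ballots. The Kullback–Leibler divergence between the two joint laws of $F$ and the data is at most $Ck(\delta^2\mathbf E\bar s_1^2+\delta^4)$. In the second experiment the data are independent of $F$, so every rule succeeds with probability at most $\max_F\pi(F)$. Pinsker's inequality gives the claimed bound on average over the signs, and hence for some choice of signs.

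If the signs are revealed, the same calculation with $\bar s_i=s_i$ bounds the advantage over guessing by $C\sqrt{k\delta^2}$. □

**Proof of Theorem 5.3.** If $H\subseteq F$ is the deliberate set, then $\mathbf EM_S(q)=(1-q)^{|S|}\Pr[S\subseteq H]\ge0$ for every $S$. Fix a violation $z$ of size $w$, and let $\tilde q$ minimize
$$U^+(t)=\max\Big\{|M_z(t)|,\ \max_{S\subseteq z}\big(-M_S(t)\big)\Big\}$$
over $[0,1]$. For $t<t'$ and $h=t'-t$,
$$M_z(t)=\sum_{S\subseteq z}h^{w-|S|}M_S(t')\ge h^w-(2^w-1)U^+(t').$$
Hence $|\tilde q-q|^w\le2^wU^+(q)$. Since $\mathbf EU^+(q)=O(n^{-1/2})$, the upper bound follows.

For the lower bound, a spammer of rate $\frac12+h$ is cooperative. Its ballot has the law of the union of a uniform random set and an independent set $\Lambda$ that contains each alternative independently with probability $2h$.

Define a second cooperative worker, with slip rate $\frac12$. Given $F$, this worker deliberately chooses each nonempty $S\subseteq F$ with probability $\Pr[\Lambda=S]/\pi_S$, and otherwise chooses $\emptyset$. These probabilities are valid for small $h$. The deliberate set then has the law of $\Lambda$ with violations replaced by $\emptyset$.

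The two ballot laws differ in total variation by at most $\Pr[\Lambda\in\mathcal Z]=O(h^w)$. The spammer's ballot probabilities are bounded below, so the $\chi^2$ divergence is $O(h^{2w})$. Take $h=cn^{-1/(2w)}$ in Le Cam's bound. □
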